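# A Lower Bound for Covariance Propagation in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment propagation estimates the output uncertainty of a neural network by passing a mean vector and a covariance matrix from layer to layer. Recent work has made the activation step exact for Gaussian inputs. We determine how much any further change to that step can gain. In random ReLU and GELU networks of width $n$ with at least two hidden layers, every rule that carries one covariance matrix has error at least of order $1/n$, in both the output mean and the output variance. The rule may drop the Gaussian assumption, propagate deliberately false moments, and use unlimited computation. The first term of the covariance series of Wright, Nakahira and Moura, combined with exact variances, already attains this order. For diagonal, block-diagonal and diagonal-plus-low-rank covariances, the optimal order is $n^{-1/2}$.

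## 1 INTRODUCTION

This paper identifies the best accuracy that can be reached by propagating a mean and a covariance through a wide random network.

Moment propagation alternates between two steps. The affine step maps $(m,\Sigma)$ to $(Wm,W\Sigma W^\top)$ and is exact. The activation step must infer the moments of $g(y)$ from those of $y$, and it usually does so by treating $y$ as Gaussian. Wright et al. (2024) gave a series that evaluates the Gaussian step to any precision, and Kuang and Lin (2026) have since found closed forms for the common activations.

The remaining error comes from the Gaussian assumption. One might hope to remove it with a better activation step, such as a skewed parametric family or a learned correction. Wright et al. end with three related questions: when the Gaussian approximation is justified, how much the activation covariance matters, and how to cope with the quadratic size of the covariance matrix.

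We answer these questions for fully connected networks with Kaiming initialization, the kind used in their synthetic experiments. Our main result, Theorem 1 in Section 3, is that no activation step improves on theirs by more than a constant factor. The information needed to do better is already lost in the affine step. The bound holds even for a rule that knows all the other weights of the network and chooses its "mean" and "covariance" only to learn about the last hidden layer. For ReLU, it still holds if the rule also propagates $0.99n$ vectors of its choice.

Theorem 2 shows that the usual compressions of the covariance matrix lose a further factor $\sqrt n$, and Theorem 3 gives matching upper bounds. Section 4 shows that Theorem 1 cannot be extended to two covariance matrices or to $n$ vectors.

## 2 RELATED WORK

### 2.1 Moment Propagation

Frey and Hinton (1999) and Gast and Roth (2018) propagate means and variances. A. Wu et al. (2019) add approximate covariances for Heaviside and ReLU units. The series of Wright et al. (2024), a form of Mehler's formula, covers general activations. Thompson and McCrory (2026) give exact moments for ReLU networks with one hidden layer. Kuang and Lin (2026) give exact Gaussian moment matching for several activations, an error bound for small input variance, and networks on which particular methods fail.

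The closest work is W. Wu et al. (2026). For random networks with polynomial activations, they prove that propagating cumulants up to order $k$ estimates the output mean with mean squared error $O(n^{-k})$. They observe the same rates for ReLU and expect the proof to extend. They also point out that the covariance series can be truncated off the diagonal if variances are computed exactly. Theorem 3 confirms their rates for $k\le2$ with ReLU and GELU, for the variance as well as the mean.

All of these results concern specified algorithms. We know of no earlier lower bound for random networks that applies to every activation step.

### 2.2 Typical Projections and Anti-Concentration

Most projections of a concentrated high-dimensional vector are nearly Gaussian (Sudakov, 1978). Klartag and Sodin (2010) obtain the rate $1/n$ for independent coordinates. Bobkov et al. (2020) obtain $(\log n)/n$ under a Poincaré inequality, and our Lemma 1 rests on the same phenomenon. Bobkov et al. (2023) also give lower bounds on the distance to the normal law. Such bounds leave open whether the deviation from normality can be predicted from the covariance matrix, which is the question here.

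We integrate by parts along directions that preserve an observation. This idea comes from the partial Malliavin calculus (Bismut and Michel, 1981), and Zhao (2026) uses it with a Gram matrix in a different problem. Nourdin and Poly (2013) combine integration by parts with the inequality of Carbery and Wright (2001), as we do.

## 3 LIMITS OF MOMENT PROPAGATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. The symbol $\xi$ denotes a standard Gaussian variable or vector. Limits are taken as $n\to\infty$ at fixed depth, and $O_P,o_P$ denote orders in probability.

### 3.1 Problem Formulation

The input is $z^{(0)}\sim\mathcal N(\mu_0,\Sigma_0)$ in $\mathbb R^n$. For a constant $K_0$, we assume
$$|\mu_0|^2\le K_0n,\qquad \|\Sigma_0\|\le K_0,\qquad \operatorname{tr}\Sigma_0\ge n/K_0 .$$
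The network has $L$ hidden layers and a scalar output:
$$x^{(\ell)}=\sqrt{2/n}\;z^{(\ell-1)},\qquad z^{(\ell)}=g\big(W^{(\ell)}x^{(\ell)}\big),\qquad f=v^\top z^{(L)}.$$
The weights are independent. Each $W^{(\ell)}$ is an $n\times n$ standard Gaussian matrix, and $v\sim\mathcal N(0,2I/n)$.

The goal is to estimate the mean $\mu_f$ and variance $\sigma_f^2$ of $f$ over the input, for the given weights. Probabilities in the theorems refer to the draw of the weights.

**Definition 1.** An activation $g$ is *admissible* if it is Lipschitz and, for every $\sigma>0$, the variable $g(\sigma\xi)$ has nonzero mean, nonzero covariance with $\xi$, and nonzero third central moment.

ReLU and GELU are admissible (Appendix E).

### 3.2 Lower Bounds

**Definition 2.** A *moment rule with $p$ vectors* knows the input distribution and all weights except $W=W^{(L)}$. From these it chooses a matrix $V\in\mathbb R^{n\times p}$ and a symmetric matrix $A\in\mathbb R^{n\times n}$. It then receives
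$$WV\qquad\text{and}\qquad WAW^\top$$
and returns any measurable function of what it knows.

Algorithm 1 of Wright et al. is a moment rule with $p=1$, whatever is used for its activation step: $V$ and $A$ are the mean and covariance that it passes to layer $L$. The definition does not require $V$ or $A$ to resemble the true moments.

**Theorem 1.** *Let $g$ be admissible and $L\ge2$. There is $\eta>0$ with the following property. If $\hat T$ is an estimate of $T\in\{\mu_f,\sigma_f^2\}$ returned by a moment rule with $p\le\eta n$ vectors, then for every $\varepsilon>0$,*
$$\mathbb P\big(|\hat T-T|\le \varepsilon/n\big)\le C\varepsilon^{1/17}+o(1).$$
*For ReLU, every fixed $\eta<1$ has this property. The constant $C$ and the term $o(1)$ depend only on $g,L,K_0,\eta$.*

**Theorem 2.** *Let $g$ be admissible and $L\ge2$. There is $\eta>0$ such that, if $p\le\eta n$ and $A$ is block diagonal with blocks of size at most $\eta n$, then in the same notation*
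$$\mathbb P\big(|\hat T-T|\le \varepsilon/\sqrt n\big)\le C\varepsilon^{1/17}+o(1).$$
*The rule may choose the partition of the neurons into blocks.*

Theorem 2 includes low-rank corrections, because $W(A+VV^\top)W^\top$ can be computed from what the rule receives. Both theorems extend to randomized rules by conditioning on the random seed. Their proofs are in Appendix C.

### 3.3 Information Lost Across a Layer

The proof of Theorem 1 has three parts.

First, the input to layer $L$ is skewed. Its third cumulant tensor $\kappa$ has Frobenius norm of order $1/n$. Up to an error of order $n^{-5/4}$, the target $T$ is a polynomial in $W$ whose cubic part is built from $\kappa$, once the preactivation means are fixed.

Second, moving $W$ in the direction $WD$ leaves the observation unchanged to first order whenever
$$DV=0,\qquad DA+AD^\top=0 .$$
For every $V$ and $A$, we construct order $n^2$ such directions that together change the cubic part substantially.

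Third, these motions need not preserve the law of $W$, since $A$ may be arbitrarily ill-conditioned. Gaussian integration by parts controls the distortion, and shows that $T$ remains spread out after conditioning on the observation.

### 3.4 Attaining the Bounds

For Gaussian preactivations with means $\mu_i$, standard deviations $\sigma_i$ and correlations $\rho_{ij}$, Theorem 1 of Wright et al. states that
$$\operatorname{Cov}(z_i,z_j)=\sum_{q\ge1}\frac{\rho_{ij}^q}{q!}\Big(\sigma_i^q\frac{\partial^q\mathbb E z_i}{\partial\mu_i^q}\Big)\Big(\sigma_j^q\frac{\partial^q\mathbb E z_j}{\partial\mu_j^q}\Big).\tag{1}$$
The *order-$k$ method* uses the exact Gaussian mean and variance of each activation, and the first $k$ terms of (1) for $i\ne j$. Order $0$ is variance-only propagation, and order $\infty$ is exact Gaussian moment matching.

**Theorem 3.** *Let $g$ be admissible. The order-$k$ method estimates $\mu_f$ and $\sigma_f^2$ with error $O_P(1/n)$ for every $1\le k\le\infty$, and with error $O_P(n^{-1/2})$ for $k=0$.*

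The proof is in Appendix D. Combining Theorems 1 and 3 gives the following.

**Corollary 3.1.** *In the setting of Theorem 1, for every $\delta>0$ there is $c>0$ such that, for large $n$, each moment rule has error at least $c$ times that of the order-$1$ method with probability at least $1-\delta$.*

## 4 EXAMPLES

### 4.1 Existing Methods

Table 1 collects the rates. The off-diagonal covariance is worth a factor of order $\sqrt n$, and the first term of (1) captures that factor. The remaining terms, the closed forms, and any non-Gaussian activation step can change only the constant.

**Table 1.** Best possible error for ReLU networks with $L\ge2$.

| What is propagated | Error | Attained by |
|---|---|---|
| Small diagonal blocks and a low-rank term | $\Theta(n^{-1/2})$ | Order $0$ |
| One matrix and one vector | $\Theta(1/n)$ | Order $1$ |
| One matrix and $\eta n$ vectors, $\eta<1$ | $\Theta(1/n)$ | Order $1$ |
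| Two matrices and one vector, or $n$ vectors | $0$ | Section 4.2 |

The variance $\sigma_f^2$ is of order one (Appendix D), so these rates also apply to the variance ratios used by Wright et al. At width 100, they report ratios of $1.010\pm0.011$ and $1.016\pm0.017$ for fully connected networks. This is consistent with the scale $1/n$, although our results are asymptotic and their figures include sampling noise.

### 4.2 Rules That Escape the Bound

For $L=1$, exact Gaussian moment matching has no error, so the condition $L\ge2$ is necessary. With $n$ vectors, the choice $V=I$ reveals $W$.

A second matrix also reveals $W$. Take $A_1=I$, $A_2=\operatorname{diag}(1,\dots,n)$ and $V=(1,\dots,1)^\top$. Then
$$(WA_2W^\top)(WA_1W^\top)^{-1}=WA_2W^{-1}.$$
The spectral projector of this matrix for the eigenvalue $j$ maps $WV$ to the $j$-th column of $W$. In either case a rule with unlimited computation can return $T$ exactly.

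## 5 CONCLUSION

On wide random networks, Gaussian covariance propagation is optimal up to a constant among all rules that carry one covariance matrix. A better rate requires more access to the weights, as in the higher-order cumulant propagation of W. Wu et al. (2026).

We have not determined the best constant or its growth with depth. Our proofs do not cover Heaviside networks or a trained last hidden layer. The earlier layers enter the lower bounds only through the conclusions of Lemmas 3 and 4, so they need not be random if those conclusions hold.

## A MOMENTS OF ONE LAYER

Throughout the appendices, $n$ is large and $c,C$ are positive constants independent of $n$ and of the rule. We write $a\lesssim b$ for $a\le Cb$.

### A.1 Preliminaries

We use the following standard facts about a standard Gaussian vector (Bogachev, 1998; Carbery and Wright, 2001; Vershynin, 2018).

- **Concentration.** We have $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$ and $\|\varphi-\mathbb E\varphi\|_q\le C_q\operatorname{Lip}(\varphi)$.
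- **Polynomials.** Let $Q\neq0$ have degree at most $d$. Then $\|Q\|_q\le(q-1)^{d/2}\|Q\|_2$ for $q\ge2$ (hypercontractivity), and $\mathbb P(|Q|\le\tau\|Q\|_2)\le Cd\,\tau^{1/d}$ (Carbery–Wright). If the degree-$d$ part of $Q$ has symmetric coefficient tensor $Q_d$, then $\|Q\|_2^2\ge d!\,\|Q_d\|_F^2$.
- **Divergence.** For a polynomial vector field $X$ of degree at most $d$, put $\delta(X)=\langle\xi,X\rangle-\operatorname{div}X$. Then $\mathbb E\langle X,\nabla\varphi\rangle=\mathbb E[\varphi\,\delta(X)]$ for smooth $\varphi$ with polynomially bounded gradient, and $\mathbb E\,\delta(X)^2\le(d+1)\mathbb E|X|^2$.
- **Matrix norm.** An $n\times n$ standard Gaussian matrix satisfies $\mathbb E\|W\|^4\lesssim n^2$, and $\|W\|\le3\sqrt n$ with probability $1-o(1)$.

Let $x\in\mathbb R^n$ have mean $m$, covariance $\Sigma$ and third cumulant $\kappa=\mathbb E(x-m)^{\otimes3}$. Call $x$ *$K$-regular* if it is a $\sqrt{K/n}$-Lipschitz function of a standard Gaussian vector, $|m|\le K$, and $\operatorname{tr}\Sigma\ge1/K$.

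For such $x$, the Poincaré inequality gives $\|\Sigma\|\le K/n$. It also bounds the variance of $(x-m)^\top B(x-m)$ by $4(K/n)^2\|B\|_F^2$. By Cauchy–Schwarz,
$$\Big|\sum_{i,j,k}\kappa_{ijk}\,a_iB_{jk}\Big|\le2(K/n)^{3/2}|a|\,\|B\|_F .\tag{2}$$
In particular, $\|\kappa\|_F\lesssim1/n$. Moreover, restricting one argument of $\kappa$ to a subspace of codimension $q$ lowers its squared Frobenius norm by at most $4qK^3/n^3$. We write $\kappa(P_1,P_2,P_3)$ for $\kappa$ composed with three orthogonal projections.

Let $W$ be a standard Gaussian matrix independent of $x$, with rows $w_i$, and let $z=g(Wx)$. Moments of $z$ are taken over $x$. Choose a unit vector $e$ with $m=|m|e$, and set
$$P=I-ee^\top,\qquad \sigma^2=\operatorname{tr}(P\Sigma)\in[1/(2K),K],\qquad t=We,\qquad U=WP .$$
The vector $t$ and the rows $u_i$ of $U$ are independent. Put
$$\mu_i=t_i|m|,\qquad M(\mu)=\mathbb E\,g(\mu+\sigma\xi),$$
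and write $M_i,M_i',\dots$ for $M$ and its derivatives at $\mu_i$.

In expansions involving rows $i,j$, the symbol $O(a)$ denotes a term whose $L^2$ norm over $(u_i,u_j)$ is at most $Ca(1+|t_i|+|t_j|)^C$.

### A.2 Two Neurons

**Lemma 1.** *Let $x$ be $K$-regular, let $\Psi:\mathbb R^2\to\mathbb R$ be measurable with polynomial growth, and put $F=\mathbb E_x\Psi(w_1\cdot x,w_2\cdot x)$. Let $c_0,c_{jk},c_{jkl}$ be the value and partial derivatives of $\mu\mapsto\mathbb E\Psi(\mu+\sigma\xi)$ at $(\mu_1,\mu_2)$. Then*
$$F=c_0+\tfrac12\sum_{j,k\le2}c_{jk}\big(u_j^\top\Sigma u_k-\sigma^2\mathbf 1_{j=k}\big)+O(1/n),\tag{3}$$
$$F=F_{\rm ev}+F_{\rm lin}+\tfrac16\sum_{j,k,l\le2}c_{jkl}\,\kappa(u_j,u_k,u_l)+O(n^{-5/4}).\tag{4}$$
*For fixed $t$, the term $F_{\rm ev}=c_0+O(n^{-1/2})$ is an even polynomial of degree at most $4$ in $(u_1,u_2)$, and $F_{\rm lin}=O(1/n)$ is a linear form. The sum in (3) is $O(n^{-1/2})$, and the sum in (4) is $O(1/n)$. If $\Psi$ depends on one variable, all terms depend only on the corresponding row.*

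*Proof.* Fix $t=(t_1,t_2)$ and let constants grow polynomially in $|t|$. Write $x=\zeta e+s\theta$, where $s=|Px|$ and $\theta\perp e$ is a unit vector.

We have $\mathbb E\zeta=|m|$ and $\sigma^2-(\mathbb Es)^2=\operatorname{Var}s\le K/n$. Concentration therefore gives, for every $q$,
$$|\mathbb Es-\sigma|\lesssim1/n,\qquad \big\|\zeta-|m|\big\|_q+\|s-\sigma\|_q\lesssim n^{-1/2}.$$
The event $s<\sigma/2$ has probability smaller than any power of $n$. Since $Px$ is centered, it follows that $\|b\cdot\theta\|_q\lesssim n^{-1/2}$ for every unit vector $b$. If $x'$ is an independent copy of $x$, then $\rho=\theta\cdot\theta'$ satisfies $\|\rho\|_q\lesssim n^{-1/2}$.

For $\alpha\in\mathbb N^2$, define the Hermite coefficient $\hat\Psi_\alpha(x)=\mathbb E_\xi[\Psi(t\zeta+s\xi)\mathrm{He}_\alpha(\xi)]$. The component of $F$ of Hermite degree $k$ in $(u_1,u_2)$ is
$$F_k=\sum_{|\alpha|=k}\frac1{\alpha!}\,\mathbb E_x\big[\hat\Psi_\alpha(x)\,\mathrm{He}_\alpha(u_1\cdot\theta,u_2\cdot\theta)\big].$$
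Mehler's identity gives
$$\|F_k\|_2^2=\sum_{|\alpha|=k}\frac1{\alpha!}\,\mathbb E\big[\hat\Psi_\alpha(x)\hat\Psi_\alpha(x')\rho^k\big],\tag{5}$$
and this holds with any square-integrable functions in place of the $\hat\Psi_\alpha$. By Parseval, $\sum_\alpha\hat\Psi_\alpha^2/\alpha!=\mathbb E_\xi\Psi(t\zeta+s\xi)^2$, which has bounded moments. Cauchy–Schwarz in (5) yields
$$\sum_{k\ge j}F_k=O(n^{-j/4}).\tag{6}$$

For $|\alpha|\le3$, let $c_\alpha$ be the derivative of order $\alpha$ of the function in the statement, and put $\Delta_\alpha=\hat\Psi_\alpha-c_\alpha s^{|\alpha|}$. As a function of $(\zeta,s)$, it is polynomially bounded, and it vanishes at $(|m|,\sigma)$ by Gaussian integration by parts. On $s\ge\sigma/2$ its first two derivatives are polynomially bounded, as one sees by differentiating the Gaussian density. Taylor's theorem gives
$$\|\Delta_\alpha\|_q\lesssim n^{-1/2},\qquad|\mathbb E\Delta_0|\lesssim1/n .$$
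We now treat the low degrees in turn.

- For $k=0$, we get $F_0=c_0+O(1/n)$.
- For $k=1$, use $\mathbb E[s\theta]=0$. For every unit $b$, we have $|\mathbb E[\hat\Psi_\alpha\, b\cdot\theta]|\le\|\Delta_\alpha\|_2\|b\cdot\theta\|_2\lesssim1/n$. Thus $F_1=O(1/n)$.
- For $k=2,3$, (5) shows that replacing $\hat\Psi_\alpha$ by $c_\alpha s^k$ changes $F_k$ by $O(n^{-1/2-k/4})$.

After this replacement, $F_2$ becomes the quadratic term of (3), which is $O(\|\Sigma\|_F)=O(n^{-1/2})$. Likewise $F_3$ becomes the cubic term of (4) plus multiples of the linear forms $\mathbb E_x[s^2\,u_j\cdot Px]$. These forms and the cubic term are $O(1/n)$ by (2), applied with $B=P$, and the bound on $\|\kappa\|_F$.

Equations (3) and (4) follow from (6) with $j=4$ and $j=5$, taking $F_{\rm ev}=F_0+F_2+F_4$. ∎

Apply (3) to $g\otimes g$ and to its two factors. Since $L^2$ norms multiply across independent rows, for $i\neq j$ we obtain
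$$\mathbb Ez_i=M_i+\tfrac12M_i''(u_i^\top\Sigma u_i-\sigma^2)+O(1/n),\qquad
\operatorname{Cov}(z_i,z_j)=M_i'M_j'\,u_i^\top\Sigma u_j+O(1/n).\tag{7}$$
The covariance formula also holds with $z_j^2$ in place of $z_j$, if $M_j'$ is replaced by the derivative of $\mathbb Eg(\mu+\sigma\xi)^2$ at $\mu_j$.

### A.3 The Output

**Lemma 2.** *Let $g$ be admissible, and let $x$ be $K$-regular with $|m|\ge1/K$. Let $T$ be the mean or variance of $v^\top z$, where $v\sim\mathcal N(0,2I/n)$ is independent of $W$. Then*
$$T=H_2+O_P(1/n),\qquad T=H_3+O_P(n^{-5/4}),$$
*where, for fixed $(t,v)$, $H_2$ and $H_3$ are polynomials in $U$ of the forms*
$$H_2=\text{constant}+\sum_{i,j}\omega_{ij}\,u_i^\top\Sigma u_j,$$
$$H_3=(\text{even, of degree}\le8)+(\text{linear})+\sum_{i,j,k}\omega_{ijk}\,\kappa(u_i,u_j,u_k).$$
*The two arrays $\omega$ are symmetric and do not depend on $U$. Both have Frobenius norm at least $c$ with probability $1-o(1)$.*

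*Proof.* For the mean, substitute (7) or (4) into $\sum_iv_i\mathbb Ez_i$. The remainders $R_i$ are independent of $v$, so $\mathbb E(\sum_i v_iR_i)^2=2\mathbb ER_1^2$. The nonzero coefficients are $\omega_{ii}=v_iM_i''/2$ and $\omega_{iii}=v_iM_i'''/6$.

The variance equals
$$2\sum_{i<j}v_iv_j\operatorname{Cov}(z_i,z_j)+\sum_iv_i^2\operatorname{Var}z_i .$$
Write (4) for one neuron as $\mathbb Ez_i=E_i+N_i+O(n^{-5/4})$, with $E_i=M_i+O(n^{-1/2})$ even and $N_i=O(1/n)$ odd. For $i\ne j$, independence gives
$$\mathbb Ez_i\,\mathbb Ez_j=E_iE_j+M_iN_j+M_jN_i+O(n^{-5/4}).$$
Subtract this from (4) for $g\otimes g$. Up to an even polynomial of degree at most $8$, a linear form, and $O(n^{-5/4})$, the covariance is
$$\tfrac12M_i''M_j'\,\kappa(u_i,u_i,u_j)+\tfrac12M_i'M_j''\,\kappa(u_i,u_j,u_j).$$
The products $v_iv_j$ for $i<j$ are orthogonal, have variance $4/n^2$, and are independent of $W$. Summing therefore preserves the order of the remainders, both here and in (7). For $i\ne j$, the coefficients are
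$$\omega_{ij}=v_iv_jM_i'M_j',\qquad\omega_{iij}=\omega_{iji}=\omega_{jii}=v_iv_jM_i''M_j'/3 .$$

Now consider the diagonal terms. By (4), $\operatorname{Var}z_i$ is the sum of an even polynomial of degree at most $8$, an odd term $O(1/n)$, and a remainder of $L^1$ norm $\lesssim n^{-5/4}$. The odd terms are independent and centered, so their sum with weights $v_i^2$ is $O_P(n^{-3/2})$. By (3), $\operatorname{Var}z_i$ is also the sum of a function of $t_i$, a centered term $O(n^{-1/2})$, and a remainder of $L^1$ norm $\lesssim1/n$. The weighted sum of these centered terms is $O_P(1/n)$. This proves both expansions.

Finally, put $\gamma_k=\sum_iv_i^2(M_i^{(k)})^2$. The squared norms of the four arrays are
$$\gamma_2/4,\qquad\gamma_3/36,\qquad\gamma_1^2-o_P(1),\qquad\gamma_1\gamma_2/3-o_P(1).$$
The variable $\gamma_k$ has variance $\lesssim1/n$ and mean $2\,\mathbb E[M^{(k)}(|m|\xi)^2]$. If this mean were zero, $M^{(k)}$ would vanish identically, as would every Hermite coefficient of $g(\sigma\,\cdot)$ of order at least $k$. Then $g$ would be a Lipschitz polynomial, hence affine, contradicting admissibility. The mean is continuous in $(|m|,\sigma)$, which ranges over a compact set, so it is bounded below. ∎

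## B STATISTICS OF THE HIDDEN LAYERS

**Lemma 3.** *Let $g$ be admissible. For each $\ell\le L+1$ there is $K$ such that, with probability $1-o(1)$, $x^{(\ell)}$ is $K$-regular. If $\ell\ge2$, its moments also satisfy the following with probability $1-o(1)$:*

1. *$|m|\ge1/K$ and $\|\kappa\|_F\ge1/(Kn)$;*
2. *at least $n^2/K$ entries of $\Sigma$ have absolute value at least $n^{-3/2}/K$.*

*Proof.* The input assumptions give the case $\ell=1$. Suppose that $x=x^{(\ell)}$ is $K$-regular, and condition on the weights that define it. On the event $\|W\|\le3\sqrt n$, the map $x\mapsto\sqrt{2/n}\,g(Wx)$ has bounded Lipschitz constant and bounded value at $0$. This gives the Lipschitz bound and the upper bound on the mean for $x^{(\ell+1)}$.

Consider $M(\mu)$, $M'(\mu)$, and the variance and third central moment of $g(\mu+\sigma\xi)$. By admissibility, continuity and compactness, all four are bounded away from zero for $\mu$ in a fixed neighborhood of $0$. Each $\mu_i$ lies in this neighborhood with probability at least $c$.

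Apply (3) to $g,g^2,g^3$. With probability at least $c$, the mean, variance and third central moment of $z_i$ all exceed $c$ in absolute value. The rows are independent, so this holds for at least $cn$ neurons with probability $1-o(1)$. Rescaling by $\sqrt{2/n}$ gives item 1 and the lower bound on the trace.

For $i\ne j$, we have $\|u_i^\top\Sigma u_j\|_2=\|P\Sigma P\|_F\ge\sigma^2/\sqrt n$. By (7) and Carbery–Wright, $|\operatorname{Cov}(z_i,z_j)|\ge c/\sqrt n$ with probability at least $c$. The fraction of pairs with this property has variance $\lesssim1/n$, since disjoint pairs are independent. This gives item 2. ∎

**Lemma 4.** *Let $g$ be admissible and $L\ge2$. There are $\delta\in(0,1)$ and $c>0$ such that, with probability $1-o(1)$, the third cumulant of $x^{(L)}$ satisfies*
$$\|\kappa(P_G,I,I)\|_F\ge c/n\quad\text{for every subspace $G$ with }\dim G\ge\delta n .$$
*For ReLU, every $\delta\in(0,1)$ is allowed, with $c$ depending on $\delta$.*

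*Proof.* Item 1 of Lemma 3 and (2) give the first claim with $\delta=1-1/(8K^5)$.

For ReLU, use the notation of Appendix A with $x=x^{(L-1)}$. Let $\nu(\mu)$ and $\chi(\mu)$ be the variance and third central moment of $g(Y)$, where $Y=\mu+\sigma\xi$. Then $M'=\mathbb P(Y>0)$ and $\nu'=2M(1-M')>0$. We first show that
$$\chi>\sigma^2M'\nu'.\tag{8}$$
Let $Y_\rho$ be a jointly Gaussian copy of $Y$ with correlation $\rho$, and put $\pi_\rho(y)=\mathbb P(Y_\rho>0\mid Y=y)$. The Gaussian covariance identity, applied to $g$ and $(g-M)^2$, gives
$$\chi=\sigma^2\int_0^1\mathbb E\big[\pi_\rho(Y)\cdot2(Y-M)\mathbf 1_{Y>0}\big]\,d\rho .$$
For $0<\rho<1$, the function $\pi_\rho$ is strictly increasing. Hence $\pi_\rho(Y)$ and $Y-M$ are positively correlated given $Y>0$. Since $\mathbb E[2(Y-M)\mathbf 1_{Y>0}]=\nu'$, the integrand is at least $\mathbb E[\pi_\rho(Y)\mid Y>0]\,\nu'>M'\nu'$. This proves (8).

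Define
$$J_{ij}=\mathbb E\big[(z_i-\mathbb Ez_i)(z_j-\mathbb Ez_j)^2\big]=\operatorname{Cov}(z_i,z_j^2)-2\,\mathbb Ez_j\operatorname{Cov}(z_i,z_j).$$
Since $\|\operatorname{Cov}z\|=O_P(1)$, replacing $\mathbb Ez_j$ by $M_j$ in the last expression changes $J$ by $O_P(1)$ in Frobenius norm. Apply (7) and its variant off the diagonal, and (3) on the diagonal. The diagonal errors tend to zero in probability and have bounded moments, so they tend to zero in $L^2$. Thus
$$J=\Lambda_1U\Sigma U^\top\Lambda_2+\Lambda_0+R,\qquad\|R\|_F=o_P(\sqrt n),$$
where $\Lambda_1,\Lambda_2,\Lambda_0$ are diagonal with entries $M'$, $\nu'$ and $\chi-\sigma^2M'\nu'$ evaluated at the $\mu_i$.

Choose a constant $t_*$ so that, with probability $1-o(1)$, all but $\delta n/2$ indices satisfy $|t_i|\le t_*$. Let $\Lambda$ be diagonal, with entries $M_i'/\nu'(\mu_i)$ at these indices and zero elsewhere. Then $\|\Lambda\|\le C$.

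The vectors of $G$ supported on these indices form a subspace $G'$ of dimension at least $\delta n/2$. For a unit vector $b\in G'$, we have $\Lambda_2\Lambda b=\Lambda_1b$. Since $U\Sigma U^\top$ is positive semidefinite, (8) and compactness give
$$b^\top J\Lambda b\ge c+b^\top R\Lambda b .$$
Sum over an orthonormal basis of $G'$ and apply Cauchy–Schwarz:
$$C\sqrt n\,\|P_GJ\|_F\ge c\delta n/2-C\sqrt n\,\|R\|_F .$$
With probability $1-o(1)$, it follows that $\|P_GJ\|_F\ge c\sqrt n$ for all $G$ simultaneously. The third cumulant of $x^{(L)}$ has $(i,j,j)$ entry $(2/n)^{3/2}J_{ij}$, which proves the claim. ∎

## C LOWER BOUNDS, PROOF

In this appendix, $x=x^{(L)}$ and $W=W^{(L)}$. Condition on the other weights. This fixes $V$ and $A$, and $W$ remains standard Gaussian.

### C.1 Directions That the Rule Cannot See

Let
$$\mathcal Y=\{y:\ y\perp e,\ Ay\perp e,\ V^\top y=0\},$$
and fix $1\le r<\dim\mathcal Y$. Split $\mathcal Y=\mathcal Y_1\oplus G$ orthogonally, where $\mathcal Y_1$ is spanned by the top $r$ right singular vectors of $A|_{\mathcal Y}:\mathcal Y\to\mathbb R^n$. The codimension of $G$ in $\mathbb R^n$ is at most $p+r+2$.

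Let $\lambda$ be the $r$-th singular value. If $\lambda>0$, put
$$E=A\mathcal Y_1,\qquad B=\lambda(A|_{\mathcal Y_1})^{-1}P_E,\qquad\tilde A=AP_G/\lambda .$$
If $\lambda=0$, put $E=\mathcal Y_1$ and $B=\tilde A=0$. In both cases $\dim E=r$, $E\perp e$, and
$$\|B\|\le1,\qquad\|\tilde A\|\le1,\qquad AB=\lambda P_E,\qquad AP_G=\lambda\tilde A .$$
The range of $B$ lies in $\mathcal Y$. The range of $\tilde A$ is orthogonal to $e$, and also to $E$ because left singular vectors are orthogonal.

For $a$ and $b$ in orthonormal bases of $E$ and $G$, define
$$D_{ab}=ab^\top-(\tilde Ab)(Ba)^\top .$$
The matrix $D_{ab}A=\lambda\big(a(\tilde Ab)^\top-(\tilde Ab)a^\top\big)$ is skew-symmetric. Every linear combination $D=\sum c_{ab}D_{ab}$ therefore satisfies
$$De=D^\top e=0,\qquad DV=0,\qquad DA+AD^\top=0,\qquad\|D\|_F^2\le4\sum c_{ab}^2 .\tag{9}$$
The norm bound follows from $D=N-\tilde AN^\top B^\top$, where $N=\sum c_{ab}\,ab^\top$.

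For a polynomial $H(U)$, define
$$\partial_{ab}H=\langle\nabla H,UD_{ab}\rangle,\qquad S(H)^2=\frac1n\sum_{a,b}\|\partial_{ab}H\|_2^2 .$$

**Lemma 5.** *Fix $t$. Let $H$ have degree at most $8$, with $S=S(H)>0$. For every measurable $h$ and every $\varepsilon>0$,*
$$\mathbb P_U\big(|H-h(WV,WAW^\top)|\le\varepsilon S\big)\le C\varepsilon^{1/17},$$
*where $C$ is an absolute constant.*

*Proof.* The matrix $U$ is standard Gaussian on the space of matrices that annihilate $e$. On this space consider
$$X=U\sum_{a,b}(\partial_{ab}H)D_{ab},\qquad\Gamma=\langle X,\nabla H\rangle=\sum_{a,b}(\partial_{ab}H)^2 .$$
Then $\mathbb E\Gamma=nS^2$. At each point, $X=UD=WD$ for some $D$ satisfying (9). The derivatives of the observations along $X$ are
$$WDV=0\qquad\text{and}\qquad W(DA+AD^\top)W^\top=0 .$$

By (9), $\|X\|_F^2\le4\|U\|^2\Gamma$. Hypercontractivity gives $\|\Gamma\|_2\le\sum\|\partial_{ab}H\|_4^2\le3^8\,\mathbb E\Gamma$. Since $X$ has degree at most $9$,
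$$\|\delta(X)\|_2\lesssim(n\,\mathbb E\Gamma)^{1/2}=nS .$$

Let $\varphi(y)=\arctan(y/(\varepsilon S))$. If $h$ is smooth with compact support, its derivative along $X$ vanishes, so
$$\mathbb E[\varphi'(H-h)\,\Gamma]=\mathbb E[\varphi(H-h)\,\delta(X)]\le CnS .$$
Every measurable $h$ is an almost sure limit of such functions under the law of the observation. Since $\varphi'$ is bounded and continuous, the bound on the left side extends to all $h$ by dominated convergence.

On $[-\varepsilon S,\varepsilon S]$ we have $\varphi'\ge1/(2\varepsilon S)$. Hence
$$\mathbb E\big[\Gamma\,\mathbf 1_{|H-h|\le\varepsilon S}\big]\le C\varepsilon\,\mathbb E\Gamma .$$
The polynomial $\Gamma$ has degree at most $16$. By Carbery–Wright, the probability in the statement is at most
$$\mathbb P(\Gamma\le\tau\,\mathbb E\Gamma)+C\varepsilon/\tau\le C\tau^{1/16}+C\varepsilon/\tau .$$
Take $\tau=\varepsilon^{16/17}$. ∎

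### C.2 Proof of Theorem 1

Take $\delta$ from Lemma 4 and any $\eta<1-\delta$. For ReLU, this allows every $\eta<1$. Condition also on $t$, and work on the event that the conclusions of Lemmas 3 and 4 hold and $\|\omega\|_F\ge c$ in Lemma 2. This event has probability $1-o(1)$ and does not depend on $U$.

Let $\Pi$ project onto the orthogonal complement of $E+\mathbb Re$. Choose $r$ to be a small enough constant multiple of $n$, rounded up, that $\dim G\ge\delta n$ and, by (2),
$$\|\kappa(P_G,\Pi,\Pi)\|_F^2\ge\|\kappa(P_G,I,I)\|_F^2-8(r+1)K^3/n^3\ge c/n^2 .\tag{10}$$

We claim that $S(H_3)\ge c/n$. The operator $\partial_{ab}$ preserves the degree of homogeneous polynomials, and even and odd polynomials are orthogonal. So $\|\partial_{ab}H_3\|_2$ is at least the norm of its odd part. That part has degree at most $3$, with cubic term $\sum\omega_{ijk}\kappa^{ab}(u_i,u_j,u_k)$, where $\kappa^{ab}$ is the symmetric tensor on $e^\perp$ given by
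$$\kappa^{ab}(y_1,y_2,y_3)=\kappa(D_{ab}^\top y_1,y_2,y_3)+\kappa(y_1,D_{ab}^\top y_2,y_3)+\kappa(y_1,y_2,D_{ab}^\top y_3).$$
The coefficient tensor of this cubic term is $\omega\otimes\kappa^{ab}$. Therefore
$$S(H_3)^2\ge\frac6n\,\|\omega\|_F^2\sum_{a,b}\|\kappa^{ab}\|_F^2 .\tag{11}$$

We bound each $\kappa^{ab}$ from below by one slice. Note that $D_{ab}^\top a=b$, and that $D_{ab}^\top y=-(\tilde Ab\cdot y)Ba$ for $y$ in the range of $\Pi$. For $y,y'$ in that range,
$$\kappa^{ab}(a,y,y')=\kappa(b,y,y')-(\tilde Ab\cdot y)\,\kappa(a,Ba,y')-(\tilde Ab\cdot y')\,\kappa(a,Ba,y).$$
Averaging over $a$ replaces $\kappa(a,Ba,\cdot)$ by the vector $\bar k=r^{-1}\sum_a\kappa(a,Ba,\cdot)$. By (2),
$$|\bar k|\le2(K/n)^{3/2}\|B\|_F/r\lesssim n^{-2}.$$
Jensen's inequality, the triangle inequality, $\|\tilde A\|_F\le\sqrt n$ and (10) now give
$$\Big(\frac1r\sum_{a,b}\|\kappa^{ab}\|_F^2\Big)^{1/2}\ge\|\kappa(P_G,\Pi,\Pi)\|_F-2\|\tilde A\|_F\,|\bar k|\ge\frac cn-Cn^{-3/2}.$$
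With (11), this proves the claim.

Apply Lemma 5 and remove the conditioning. Together with Lemma 2, this gives
$$\begin{aligned}\mathbb P\big(|\hat T-T|\le\varepsilon/n\big)&\le\mathbb P\big(|T-H_3|>n^{-9/8}\big)+\mathbb P\big(|\hat T-H_3|\le(\varepsilon+n^{-1/8})/n\big)\\&\le C\varepsilon^{1/17}+o(1).\end{aligned}$$
None of the exceptional events depends on the rule. ∎

### C.3 Proof of Theorem 2

Take $r=\lceil\eta n\rceil$, so that $G$ has codimension at most $3\eta n$. Condition as before. The quadratic part of $\partial_{ab}H_2$ has coefficient tensor $\omega\otimes\Sigma^{ab}$, where $\Sigma^{ab}=P(D_{ab}\Sigma+\Sigma D_{ab}^\top)P$. For $y$ in the range of $\Pi$,
$$a^\top\Sigma^{ab}y=b^\top\Sigma y-(\tilde Ab\cdot y)\,a^\top\Sigma Ba .$$
Put $\beta=r^{-1}\sum_aa^\top\Sigma Ba$, so that $|\beta|\le K/n$. Averaging over $a$ as above gives
$$S(H_2)^2\ge c\,\|\Pi(\Sigma-\beta\tilde A)P_G\|_F^2 .$$

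Write $\beta\tilde A=A_1P_G$, where $A_1$ is a scalar multiple of $A$. Since $\|A_1P_G\|\le K/n$, at most $3\eta n$ eigenvalues of $A_1$ exceed $K/n$ in absolute value. Replace these eigenvalues by zero to obtain $A_2$. This matrix is a function of $A_1$, so it is block diagonal for the same partition. It agrees with $A_1$ on a subspace of $G$ whose codimension in $\mathbb R^n$ is at most $6\eta n$.

Since $\|\Sigma-A_2\|\le2K/n$, removing one direction on either side lowers the squared Frobenius norm by at most $4K^2/n^2$. Thus
$$\|\Pi(\Sigma-\beta\tilde A)P_G\|_F^2\ge\|\Sigma-A_2\|_F^2-(6\eta n+r+1)\frac{4K^2}{n^2}.$$
The blocks contain at most $\eta n^2$ entries. By item 2 of Lemma 3, the right side is at least
$$\frac{1/K-\eta}{K^2n}-\frac{32\eta K^2}{n},$$
which is at least $c/n$ for small $\eta$. Hence $S(H_2)\ge c/\sqrt n$. Since $T-H_2=O_P(1/n)$, Lemma 5 finishes the proof as before. ∎

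## D UPPER BOUND, PROOF

We prove Theorem 3. Put $\epsilon_n=n^{-1/2}$ if $k=0$, and $\epsilon_n=1/n$ otherwise. Let $(\hat m,\hat\Sigma)$ be the propagated moments of $x^{(\ell)}$. The matrix $\hat\Sigma$ is positive semidefinite: each term of (1) is so by the Schur product theorem, and restoring the exact variances adds a nonnegative diagonal.

We show by induction that
$$d_\ell:=|\hat m-m|+\|\hat\Sigma-\Sigma\|_F+|\operatorname{tr}(\hat\Sigma-\Sigma)|=O_P(\epsilon_n).$$
Clearly $d_1=0$. Condition on earlier weights for which $x^{(\ell)}$ is $K$-regular and $d_\ell\le C_0\epsilon_n$. For large $C_0$ and $n$, this event has probability as close to one as desired.

Fix two rows of $W$. Let $(\mu_y,\Sigma_y)$ and $(\hat\mu_y,\hat\Sigma_y)$ be the true and propagated moments of the two preactivations. Their differences are linear or quadratic forms in the rows, with $L^q$ norms $\lesssim d_\ell$. The entries of $\Sigma_y-\sigma^2I$ have $L^q$ norms $\lesssim n^{-1/2}$. Both covariance matrices are therefore within $\sigma^2/2$ of $\sigma^2I$, except with probability smaller than any power of $n$.

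On that convex set of covariances, the Gaussian means, variances and covariance of the activations have polynomially bounded gradients in $(\mu_y,\Sigma_y)$. They are polynomially bounded everywhere. So their values at the true and propagated moments differ by $\lesssim\epsilon_n$ in $L^2$.

Their values at the true moments are the exact activation moments for the input $\mathcal N(m,\Sigma)$. This input is also $K$-regular, and the explicit terms in (3) and (7) depend on the input only through $(m,\Sigma)$. These values therefore differ from the actual activation moments by $\lesssim1/n$, in $L^2$ for means and off-diagonal covariances, and in $L^1$ for variances.

By Cauchy–Schwarz, the omitted tail of (1) is at most $|\hat\rho_{ij}|^{k+1}$ times the product of the Gaussian activation standard deviations. Since $\|\hat\rho_{ij}\|_q\lesssim n^{-1/2}$, the tail has $L^2$ norm $\lesssim\epsilon_n$.

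Now rescale by $\sqrt{2/n}$ and sum over neurons. The squared error of the mean vector and the squared off-diagonal Frobenius error have expectations $\lesssim\epsilon_n^2$. The sum of the absolute diagonal errors has expectation $\lesssim\epsilon_n$. Markov's inequality completes the induction.

Finally, $f=w^\top x^{(L+1)}$ for an independent standard Gaussian vector $w$. The output errors are $w^\top(\hat m-m)$ and $w^\top(\hat\Sigma-\Sigma)w$, whose $L^2$ norms over $w$ are $\lesssim d_{L+1}$. This proves the theorem. Lemma 3 also shows that $\sigma_f^2=w^\top\Sigma w=\operatorname{tr}\Sigma+o_P(1)$ is of order one. ∎

## E ADMISSIBILITY OF COMMON ACTIVATION FUNCTIONS

ReLU and GELU have the form $g(y)=y/2+\psi(|y|)$. For ReLU, $\psi(r)=r/2$. For GELU, $\psi(r)=r(\Phi(r)-\tfrac12)$, where $\Phi$ is the standard normal distribution function. In both cases $0<\psi(r)\le r/2$ and $0<\psi'(r)<1$ for $r>0$, so $g$ is Lipschitz.

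Let $y=\sigma\xi$ and $Z=\psi(|y|)$. Then $\mathbb Eg(y)=\mathbb EZ>0$ and $\operatorname{Cov}(g(y),\xi)=\sigma/2$. By symmetry, the third central moment of $g(y)$ is
$$\tfrac34\operatorname{Cov}(y^2,Z)+\operatorname{Cov}(Z^2,Z)-2\,\mathbb EZ\operatorname{Var}Z .$$
The functions $\frac34r^2-\psi(r)^2$ and $\psi(r)$ are strictly increasing, so the first term strictly exceeds the second. Also,
$$\operatorname{Cov}(Z^2,Z)=\mathbb E\big[(Z+\mathbb EZ)(Z-\mathbb EZ)^2\big]\ge\mathbb EZ\operatorname{Var}Z .$$
The third central moment is therefore positive, and both activations are admissible. ∎
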